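# Online PCA from two linear measurements per sample

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online principal component analysis (PCA) when each of $T$ samples in $\mathbb R^d$ is seen only through $m$ linear measurements chosen by the learner. The samples form an arbitrary fixed sequence in the unit ball. Earlier worst-case guarantees multiply the full-information rate by a power of $d/m$. We show that the polynomial dependence on the dimension can be made additive. For every $m\ge2$ and every target rank $k$, we give a polynomial-time algorithm with expected regret
$$\tilde O\big(k^{5/2}(\sqrt T+(d/m)^{2/3}T^{1/3})\big).$$
For fixed $k$ and $T\ge(d/m)^4$, this matches the minimax regret with fully observed samples, up to logarithmic factors. For $k=1$ we prove a sharper bound, which is optimal up to logarithmic factors at every horizon once $m\ge\sqrt d$. The algorithm uses at most one adaptive measurement per sample, and we show that adaptivity is necessary.

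## 1 Introduction

In many sensing problems a sample cannot be recorded in full. The device takes a few linear measurements, and the sample is then lost. A basic question in learning theory is how much this restriction costs when the task is to find the principal subspace of the data.

Without the restriction, online PCA is well understood. Its minimax regret is of order $\sqrt{kT}$, with no dependence on the dimension [1, 2]. Partial observation has been studied with random projections [3, 4], selected coordinates [5], bandit feedback [6, 7] and adaptive sensing [8]. The worst-case guarantees in these works lose a polynomial factor in the dimension. In particular, Gonen et al. [5] ask how far this price of partial information falls when the learner chooses what to observe.

We consider that question for linear measurements and arbitrary data sequences. At any fixed rank, two measurements per sample recover the full-information rate up to logarithmic factors and an additive term $\tilde O(d^2)$.

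Our contributions are: (i) to our knowledge, the first regret bound for compressive PCA whose $\sqrt T$ term has no polynomial dependence on $d$; (ii) an analysis that needs no distribution, low-rank structure or eigengap; and (iii) lower bounds, including one showing that every non-adaptive scheme has regret $\Omega(\sqrt{dT}/m)$ at long horizons.

Section 2 defines the problem and discusses earlier work. Section 3 describes the algorithm, and Section 4 proves its guarantee. Section 5 contains the lower bounds.

## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean for vectors and spectral for matrices. A Hermitian matrix $C$ has eigenvalues $\lambda_1(C)\ge\lambda_2(C)\ge\cdots$. We write $\Sigma_k(C)=\sum_{i\le k}\lambda_i(C)$, which is convex and subadditive.

For a complex matrix $U$, let $P_U$ be the orthogonal projector onto its column span, and let
$$\operatorname{vol}(U)=\det(U^*U)^{1/2},\qquad \mathcal L(U)=\log\operatorname{vol}(U).$$
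By the Cauchy–Binet formula, $\operatorname{vol}(U)$ is the norm of the vector $\wedge U$ of maximal minors of $U$.

We identify $\mathbb C^d$ with the first $d$ coordinates of $\mathbb C^{2d}$. A standard complex Gaussian vector is circularly symmetric with covariance $I$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

### 2.2 Problem formulation

Let $1\le k<d$, $2\le m\le d$ and $T\ge2$. A sequence $x_1,\dots,x_T\in\mathbb R^d$ with $\|x_t\|\le1$ is fixed in advance.

In round $t$ the learner chooses a real orthogonal projector $W_t$ of rank $k$ and a matrix $M_t\in\mathbb R^{d\times m}$. It incurs the loss $\|x_t-W_tx_t\|^2$ and observes only $M_t^\top x_t$. With $C_t=\sum_{s\le t}x_sx_s^\top$, the regret against the best fixed subspace is
$$\operatorname{Reg}_T=\Sigma_k(C_T)-\mathbb E\sum_{t=1}^Tx_t^\top W_tx_t .$$
The measurements are *non-adaptive* if the matrices $M_t$ do not depend on the observations.

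### 2.3 Relation to prior work

The closest results for arbitrary sequences concern bandit PCA. There $k=1$, and the learner observes only its gain in the direction it predicts. Kotłowski and Neu [6] introduced that model, and Blanchard, Ostrovskii and Saha [7] determined its minimax regret. Their algorithms can be run in our setting and give at best $\tilde O(\sqrt{dT})$. Their lower bounds do not apply here, because our measurements may differ from our prediction.

Independent random projections give an unbiased estimate of the sample covariance of any fixed data set [3], and related estimators are analyzed in [4]. Those schemes are non-adaptive, so Theorem 2(c) applies to them. Saad-Falcon, Ancelin and Romberg [8] use two adaptive measurements per sample to estimate one eigenvector. They assume independent Gaussian samples and an eigengap.

Several of our tools come from earlier work. Our updates are versions of Oja's rule [9], which Price and Xun [10] analyze on fully observed adversarial streams with a large spectral ratio. Zhang and Balzano [11] use determinants to measure progress in subspace tracking. Sutter, Berta and Tomamichel [13] use Hirschman's inequality [12] to compare a sum of matrices with products of their complex exponentials. Step 3 of Proposition 1 adapts their argument. We then use interpolation a second time, to connect two different learning rates.

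## 3 The proposed algorithm

### 3.1 Complex sketches from real measurements

Let $\Pi$ be an orthogonal projector, and let $g_1,\dots,g_\nu$ be independent standard complex Gaussian vectors in its range. The *$\nu$-probe sketch of $\Pi x$* is
$$\frac2\nu\sum_{i=1}^\nu g_i\operatorname{Re}(g_i^*x).$$
Since $x$ is real, $\operatorname{Re}(g_i^*x)=(\operatorname{Re}g_i)^\top x$. Each probe therefore costs one real measurement.

Set $q=\lfloor m/2\rfloor$. We write $\hat x$ and $\hat x'$ for independent $q$-probe sketches of $x$ itself, for which $\Pi$ projects onto $\mathbb C^d$.

### 3.2 Tracking on two time scales

To see the idea, take $k=1$ and $m=2$. Sketch noise costs Oja's rule about (step size) × (dimension) × (total gain). When the top eigenvalue is of order $h$, only $O(T/h)$ directions have comparable eigenvalues. Confining the rule to those directions would make the last two factors multiply to $O(T)$.

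These directions move over time, so we track them with a frame $V$ that uses a much smaller step. The frame lives in $\mathbb C^{2d}$. Its inactive columns lie almost entirely in the last $d$ coordinates, which receive no sketch noise from the slow update. The prediction $U$ moves quickly inside the frame. For $k>1$, directions far above the $k$-th eigenvalue must also move slowly, and they are held in a block $F$ of $U$.

Let $T_0=T/q$ if $k=1$, and $T_0=T$ otherwise. With a large absolute constant $c_0$, define
$$D=\frac dq,\qquad \ell=\log(dT),\qquad \sigma=\frac1{dT},\qquad R=\sqrt T+\sqrt k\,D+(D^2T_0)^{1/3},$$
$$h_0=\frac{c_0\ell^3R^2}{D},\qquad b=\frac1{\sqrt k\,\ell^2R}.$$
These definitions give
$$T\le R^2,\qquad h_0\ge c_0\ell^3\sqrt k\,R,\qquad h_0\ge \frac{c_0\ell^3DT_0}{R},\qquad h_0^2\ge c_0^2\ell^6DT_0. \tag{1}$$
For $0<\theta<1$ define the probability density
$$\beta_\theta(s)=\frac{\sin\pi\theta}{2\theta(\cosh\pi s+\cos\pi\theta)},$$
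and let $\beta_0$ be its limit as $\theta\to0$.

The algorithm runs in phases. It keeps a pilot estimate $\hat C$, initially $0$, and a level $h$, initially $h_0$.

**Starting a phase.**

1. While $\lambda_k(\hat C)\ge16h$, double $h$.
2. Let $P$ be the spectral projector of $\hat C$ for $[20h,\infty)$. Its rank $j$ is less than $k$. Write $P=HH^*$ with $H\in\mathbb C^{d\times j}$.
3. Let $Q=0$ if $h=h_0$. Otherwise let $Q$ be the spectral projector of $\hat C$ for $(-\infty,2h)$.
4. Set $a=2\ell/h$, $\alpha=a(1+12\ell^2Da)$ and $\theta=\alpha/b$. By (1), $\alpha\le2a$ and $\theta\le1/2$. Draw independent $s\sim\beta_0$ and $s'\sim\beta_\theta$, and set
$$z=a(1+is),\qquad \gamma=b-\alpha+ibs'.$$
5. Draw standard complex Gaussian matrices $G\in\mathbb C^{d\times j}$ and $G'\in\mathbb C^{d\times(k-j)}$. Put $A=I-Q+\sigma^2Q$ and $B=\sigma^2(I-Q)+Q$, and set
$$V=\begin{pmatrix}A\\B\end{pmatrix},\qquad U=V[H+\sigma G,\ G'].$$
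The first $j$ columns of $U$ are always denoted by $F$.

**Predicting.** The real part of the upper left $d\times d$ block of $P_U$ has eigenvalues in $[0,1]$ and trace at most $k$. Raise these eigenvalues within $[0,1]$ until they sum to $k$. The result is a mixture of rank-$k$ projectors [1], from which we sample $W_t$. The expected gain $x_t^\top W_tx_t$ is then at least $\|P_Ux_t\|^2$.

**Measuring.** After predicting, choose one of three round types uniformly at random.

- *Pilot.* Add $\frac12(\hat x\hat x'^*+\hat x'\hat x^*)$ to $\hat C$. End the phase if now $\lambda_k(\hat C)\ge16h$ or $\lambda_{j+1}(\hat C)\ge20h$.
- *Slow.* Multiply $V$ and $U$ on the left by $I+z\hat x\hat x'^*$.
- *Fast.* Take $\hat x$ and an independent one-probe sketch $\hat p$ of $(P_U-P_F)x_t$. Multiply $U$ on the left by $I+\gamma P_V\hat x\hat p^*$.

A round uses at most $2q\le m$ measurements and a constant number of standard matrix operations in dimension $2d$. Only the probe for $\hat p$ is adaptive.

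The lower block $B$ of $V$ never changes, and the columns of $U$ stay in the span of $V$. Fast rounds leave $F$ unchanged. Almost surely, $U$ always has full column rank.

## 4 Theoretical results

**Theorem 1.** *For every sequence in the unit ball, the algorithm satisfies*
$$\operatorname{Reg}_T\lesssim k^{5/2}\log^4(dT)\Big(\sqrt T+(d/m)^{2/3}T^{1/3}\Big).$$
*For $k=1$ it also satisfies*
$$\operatorname{Reg}_T\lesssim\log^4(dT)\Big(\sqrt T+\frac dm+\frac{d^{2/3}T^{1/3}}m\Big).$$

Since $(d/m)^{2/3}T^{1/3}\le\sqrt T+(d/m)^2$, the polynomial cost of compression is additive. For i.i.d. samples and fixed $k$, a uniformly chosen $W_t$ has expected excess loss at most $\epsilon$ after $\tilde O(\epsilon^{-2}+(d/m)\epsilon^{-3/2})$ samples.

We prove that $\operatorname{Reg}_T\lesssim k^{5/2}\ell^4R$. This gives the second bound directly. It also gives the first: that bound is trivial if $T\le k^{3/2}D$, and otherwise $\sqrt kD\le(D^2T)^{1/3}$. We may assume $R\le T$. All logarithms below have integrable positive parts, which justifies the exchanges of expectations.

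### 4.1 Auxiliary lemmas

The logarithm of the norm of a holomorphic vector function is subharmonic. In particular, for a uniform angle $\vartheta$,
$$\mathbb E\log\|u+e^{i\vartheta}v\|\ge\log\|u\|. \tag{2}$$

**Lemma 1.** *Let $\hat p$ be the $\nu$-probe sketch of $p=\Pi x$.*

*(a) $\mathbb E\hat p=p$ and $\mathbb E\hat p\hat p^*=(1+1/\nu)pp^*+(2/\nu)\|p\|^2\Pi$.*

*(b) Let $\chi$ be the average of $\nu$ independent unit exponentials, so that $\mathbb E\chi=1$ and $\mathbb E\chi^2\le2$. For every affine or conjugate-affine vector-valued map $f$,*
$$\mathbb E\log\|f(\hat p)\|\ge\mathbb E\log\|f(\chi p)\|.$$

*Proof.* (a) Choose an orthonormal basis of the range of $\Pi$ in which $p$ is real. Then $\hat p=\nu^{-1}(\Phi+i\Phi')\Phi^\top p$, where $\Phi,\Phi'$ are independent real standard Gaussian matrices with $\nu$ columns. The mean is $p$. The Gaussian case of [3, Theorem 1] states that
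$$\mathbb E\,\Phi\Phi^\top pp^\top\Phi\Phi^\top=(\nu^2+\nu)pp^\top+\nu\|p\|^2I.$$
The imaginary part adds $\nu\|p\|^2I$, and the cross terms have mean zero.

(b) Assume $p\ne0$. By conjugation we may assume that $f$ is affine. Write
$$\nu\hat p=\sum_i g_ig_i^*p+\sum_i g_i\overline{g_i^*p}.$$
Multiplying every $g_i$ by $e^{i\vartheta}$ preserves their law, fixes the first sum and multiplies the second by $e^{2i\vartheta}$. By (2), deleting the second sum cannot increase the expectation.

Next write $g_i=\xi_ip/\|p\|+g_i^\perp$. The first sum becomes $\sum_i|\xi_i|^2p+\|p\|\sum_i\bar\xi_ig_i^\perp$. Rotating only the $g_i^\perp$ removes its second part in the same way. ∎

Since $D\ge2$, part (a) gives
$$\mathbb E\hat x\hat x^*\preceq2xx^\top+(2/q)I_d,\qquad \mathbb E\|\hat x\|^2\le3D. \tag{3}$$

**Lemma 2.** *Let $N$ be a linear map, $g$ a standard complex Gaussian vector, $|c|\le1$ and $r>0$. For all vectors $e,\xi$,*
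$$\log\|N(ce+\xi)\|\le\mathbb E\log\|N(e+rg)\|+2\|\xi\|/r.$$

*Proof.* Let $J=\exp\mathbb E\log\|N(e+rg)\|$. By (2), $J\ge\|Ne\|$.

For a top right singular vector $v$ of $N$, we have $\|N(e+rg)\|\ge\|N\|\,|v^*e+rv^*g|$. Jensen's formula gives
$$\mathbb E\log|v^*e+rv^*g|\ge\mathbb E\log|rv^*g|\ge\log(r/2).$$
Thus $J\ge r\|N\|/2$, and $\|N(ce+\xi)\|\le J(1+2\|\xi\|/r)$. ∎

**Lemma 3.** *For fixed matrices $N$ and $U$, the vector $\wedge(N(I+\xi\eta^*)U)$ is affine in $\xi$ and conjugate-affine in $\eta$. If $U$ has full column rank, then*
$$\frac{\operatorname{vol}((I+\xi\eta^*)U)^2}{\operatorname{vol}(U)^2}\le1+2\operatorname{Re}(\eta^*P_U\xi)+\|\xi\|^2\|P_U\eta\|^2 .$$

*Proof.* The first claim is the matrix determinant lemma applied to each minor. For the second, we may replace $U$ by an orthonormal basis of its span whose first vector is parallel to $P_U\eta$. Only that vector changes, and its new squared norm is the right side. Apply Hadamard's inequality. ∎

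**Lemma 4** (Hirschman [12]; see also [13]). *Let $f$ be an entire vector function with at most polynomial growth on the strip $0\le\operatorname{Re}w\le1$. For $0<\theta<1$,*
$$\log\|f(\theta)\|\le(1-\theta)\int\beta_{1-\theta}(s)\log\|f(is)\|\,ds+\theta\int\beta_\theta(s)\log\|f(1+is)\|\,ds .$$

The two weights form the harmonic measure of the strip seen from $\theta$. Integrating the harmonic function $\operatorname{Re}\,(w-\theta)^2$ shows that $s^2$ has mean $\theta(1-\theta)$ under this measure. Hence
$$(1-\theta)\int s^2\beta_{1-\theta}(s)\,ds\le\theta. \tag{4}$$
For $0\le\theta\le1/2$ we have $\beta_\theta(s)\le\pi e^{-\pi|s|}$. So $s\sim\beta_\theta$ satisfies
$$\mathbb E(1+s^2)\lesssim1,\qquad \mathbb E\big[(1+s^2)\mathbf 1\{1+s^2>4\ell^2\}\big]\lesssim(dT)^{-4}. \tag{5}$$

The last lemma shows that errors in the pilot estimate matter only at second order.

**Lemma 5.** *Let $C,\hat C$ be Hermitian, with $\|\hat C-C\|\le\delta\le h$ and $\lambda_k(\hat C)<16h$. Let $P$, of rank $j$, be the spectral projector of $\hat C$ for $[20h,\infty)$. Suppose that either $Q=0$, or $Q$ is the spectral projector of $\hat C$ for $(-\infty,2h)$ and $\lambda_k(C)\ge7h$. Then*
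$$\Sigma_k(C-hP+hQ)+hj\le\Sigma_k(C)+2k\delta^2/h .$$

*Proof.* Put $\Delta=\hat C-C$, $X=C-hP+hQ$ and $\hat X=X+\Delta$. Let $\Theta$ project onto $k$ leading eigenvectors of $X$. The left side is at most
$$\Sigma_k(C)+h\operatorname{tr}((I-\Theta)P)+h\operatorname{tr}(\Theta Q).$$

Let $e$ be a unit eigenvector of $\hat C$ in the range of $P$. Then $\hat Xe=\mu e$ with $\mu\ge19h$, while $\lambda_{k+1}(X)\le18h$. Applying $I-\Theta$ to $(\mu-X)e=\Delta e$ gives $\|(I-\Theta)e\|\le\delta/h$.

If $Q\ne0$, let $v$ be one of the $k$ leading unit eigenvectors of $X$. Its eigenvalue $\mu$ is at least $6h$. The matrix $\hat X$ commutes with $Q$ and is at most $3h$ on its range. Applying $Q$ to $(\mu-\hat X)v=-\Delta v$ gives $\|Qv\|\le\delta/(3h)$.

Each of the two traces is therefore at most $k\delta^2/h^2$. ∎

### 4.2 Analysis of one phase

**Proposition 1.** *Fix $x_1,\dots,x_n$ with $n\le T$, a level $h\ge h_0$, and orthogonal projectors $P,Q$ with $PQ=0$ and $j=\operatorname{rank}P<k$. Put $S=\frac12\sum_tx_tx_t^\top$. Assume that*

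- *$\lambda_{j+1}(S)\le22h$;*
- *either $h=h_0$, or $h\le T$ and $\operatorname{rank}(I-Q)\le T/h$.*

*Initialize by steps 4 and 5, and make each round slow or fast by a fair coin. Let $U_t$ be the state before round $t$. Then*
$$\frac12\mathbb E\sum_t\|P_{U_t}x_t\|^2\ge\Sigma_k(S+hP-hQ)-hj-O(k^{3/2}\ell^3R).$$

*Proof.* Define
$$\varphi_t=\|P_{F_t}x_t\|^2,\qquad \psi_t=\|(P_{U_t}-P_{F_t})x_t\|^2,$$
$$\Gamma_1=\tfrac12\mathbb E\sum_t\varphi_t,\qquad \Gamma_2=\tfrac12\mathbb E\sum_t\psi_t .$$
For $r\in\{j,k\}$ let $\mu_r=\Sigma_r(S+hP-hQ)-hj$. We must compare $\Gamma_1+\Gamma_2$ with $\mu_k$.

Let $\tau_t$ be the trace of the upper left $d\times d$ block of $P_{V_t}$. The processes $V_t$, $F_t$ and $\tau_t$ do not depend on $\gamma$, $G'$ or the probes of fast rounds.

**Step 1: growth in one round.** We use Lemma 3, (3) and $\log(1+u)\le u$. In a slow round, the conditional expected increase of $\mathcal L(U_t)$ is at most
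$$(a+3D|z|^2)(\varphi_t+\psi_t)+3kD|z|^2/q\ \le\ \alpha(\varphi_t+\psi_t)+\varepsilon, \tag{6}$$
where $\varepsilon=3D|z|^2(k/q+\mathbf 1\{|z|>2\ell a\})$. The same bound without $\psi_t$ holds for $\mathcal L(F_t)$. By (5) and (1),
$$T\,\mathbb E\varepsilon\lesssim ka^2DT/q\lesssim kaR .$$

In a fast round, Lemma 1 gives $\mathbb E\|\hat p\|^2\le4k\psi_t$ and $\mathbb E\|P_{V_t}\hat x\|^2\le2(1+\tau_t/q)$. The conditional expected increase of $\mathcal L(U_t)$ is therefore at most
$$\psi_t\operatorname{Re}\gamma+4k|\gamma|^2(1+\tau_t/q)\psi_t. \tag{7}$$

**Step 2: the frame has small effective dimension.** Put $K=d$ if $h=h_0$, and $K=28\ell T/h$ otherwise. We claim that
$$h(1+K/q)\lesssim\ell^3R^2,\qquad \Pr(\max_t\tau_t>K)\lesssim1/(dT). \tag{8}$$
The first bound follows from the definitions. The second needs proof only when $h>h_0$.

The inequality $1-u\le-\log u$, applied to eigenvalues, gives
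$$\tau_t=\operatorname{tr}\big(I-B(V_t^*V_t)^{-1}B\big)\le\log\operatorname{vol}(V_t)^2+4\ell T/h .$$
Condition on a value of $z$ with $|z|\le2\ell a$. By (5), the other values have probability $O((dT)^{-4})$. While $\tau_t\le K$, Lemma 3 shows that a round multiplies $\operatorname{vol}(V_t)^2$ in conditional expectation by at most
$$1+2\alpha+24\ell^2a^2DK/q\le\exp\big(4a+K/(2T)\big).$$
The last inequality uses (1).

Initially $\operatorname{vol}(V_1)^2=(1+\sigma^4)^d\le e$. Stop when $\tau_t$ first exceeds $K$. By Markov's inequality, this happens with probability at most
$$\exp(1+12\ell T/h-K/2)\le e^{-\ell}.$$
This proves (8).

**Step 3: the slow updates keep up with a fixed subspace.** We claim that for $r\in\{j,k\}$ there is a $d\times(r-j)$ matrix $Z_r$ with orthonormal columns, random only through $z$, such that
$$\mathbb E\,\mathcal L\big(V_{n+1}[H+\sigma G,\ Z_r]\big)\ge a\mu_r-a^2T-2k\sigma. \tag{9}$$
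The case $r=0$ is trivial, since an empty matrix has volume one.

Let $Z$ consist of $r$ leading orthonormal eigenvectors of $S+hP-hQ$. In slow rounds let $\omega_t$ be the product of two independent copies of the variable $\chi$ of Lemma 1, with $\nu=q$. In fast rounds let $\omega_t=0$. Then $\mathbb E\omega_t=1/2$ and $\mathbb E\omega_t^2\le2$. Define
$$f(w)=e^{-whj}\cdot\wedge\Big((I+w\omega_nx_nx_n^\top)\cdots(I+w\omega_1x_1x_1^\top)\,e^{wh(P-Q)}Z\Big).$$

We have $\|f(0)\|=1$. For real $u$, the matrix $e^{iuh(P-Q)}$ is unitary, so Lemma 3 gives $\log\|f(iu)\|\le\frac12u^2\sum_t\omega_t^2$.

Apply Lemma 4 to $w\mapsto f(aw)$ at a point $\theta'$, use (4), divide by $\theta'$ and let $\theta'\to0$. The reverse Fatou lemma gives
$$a\Big[\operatorname{tr}Z^*\Big(\sum_t\omega_tx_tx_t^\top+hP-hQ\Big)Z-hj\Big]\le\int\beta_0(s)\log\|f(a+ias)\|\,ds+\frac{a^2}2\sum_t\omega_t^2 .$$
Taking expectations yields $\mathbb E\log\|f(z)\|\ge a\mu_r-a^2T$.

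By Lemmas 1(b) and 3, this expectation does not decrease when we replace $\omega_tx_tx_t^\top$ by $\hat x_t\hat x_t'^*$ in the slow rounds, one sketch at a time. Let $N$ be the resulting product of slow updates. The upper block of $V_{n+1}$ is $NA$.

It remains to change the starting columns. Rotate the bases $H$ and $Z$ using a singular value decomposition of $H^*Z$. Rotating $G$ together with $H$ changes neither its law nor any volume. We may thus assume that the $i$-th column of $Z$ is $c_iH_i+v_i$ for $i\le j$, and $v_i$ for $i>j$. Here $c_i\in[0,1]$, $Pv_i=0$ and $\|v_i\|\le1$.

Since $e^{-ah}=\sigma^2$, we have $e^{-zhQ}=AO$ with the unitary matrix $O=e^{-ih(\operatorname{Im}z)Q}$. Therefore
$$e^{-zhj}\cdot\wedge\big(Ne^{zh(P-Q)}Z\big)=\wedge\Big(NA\big[(c_iH_i+e^{-zh}Ov_i)_{i\le j},\ (Ov_i)_{i>j}\big]\Big).$$
Take $Z_r=(Ov_i)_{i>j}$. The minors are linear in each column, and $\|e^{-zh}Ov_i\|\le\sigma^2$. So Lemma 2 replaces each of the first $j$ columns by $H_i+\sigma G_i$ at a cost of at most $2\sigma$. Passing from $NA$ to $V_{n+1}$ adds rows and cannot decrease the volume. This proves (9).

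**Step 4: a comparison process.** For $w\in\mathbb C$, start from $\tilde U_1=V_1[H+\sigma G,\ Z_k]$. In slow rounds apply the algorithm's own update. In fast rounds multiply by
$$I+w\,\omega_t'\,P_{V_t}x_tx_t^\top(I-P_{F_t}),$$
where $\omega_t'$ is a product of fresh independent variables $\chi$ with $\nu=q$ and $\nu=1$. Call the final state $\tilde U(w)$. It is a polynomial in $w$, and (9) is a lower bound on $\mathbb E\mathcal L(\tilde U(0))$.

This process stays in the span of $V_t$, and its first $j$ columns are $F_t$. It satisfies (6), with its own value $\tilde\psi_t$ in place of $\psi_t$. By Lemma 3, its expected increase in a fast round is at most $\tilde\psi_t\operatorname{Re}w+2|w|^2$.

When $\operatorname{Re}w=-\alpha$, the terms in $\tilde\psi_t$ cancel on averaging over the coin. Hadamard's inequality gives $\mathbb E\mathcal L(\tilde U_1)\le k\sigma$. Thus, for every real $u$,
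$$\mathbb E\mathcal L\big(\tilde U(-\alpha+ibu)\big)\le k\sigma+\alpha\Gamma_1+T(\mathbb E\varepsilon+\alpha^2+b^2u^2). \tag{10}$$

Next we show that
$$\mathbb E\mathcal L(\tilde U(\gamma))\le\mathbb E\mathcal L(U_{n+1})+2k. \tag{11}$$
Condition on $z,\gamma,G$, the coins and the probes of slow rounds. This fixes every $V_t$ and $F_t$. Replace the algorithm's fast updates by comparison updates, from last to first.

When round $t$ is replaced, the later updates are matrices independent of $U_t$ and of that round's probes. Lemmas 1(b) and 3, applied to $\hat x$ and then to $\hat p$, show that the replacement does not increase the expected final log-volume. Here we use $(P_{U_t}-P_{F_t})U_t=(I-P_{F_t})U_t$.

After all replacements, the update matrices are independent of $G'$. Lemma 2 with $e=0$ and $r=1$ then exchanges $G'$ for $Z_k$ at a cost of at most 2 per column. This proves (11).

Now sum (6) and (7), using $\alpha+\operatorname{Re}\gamma=b$ and $\mathbb E\mathcal L(U_1)\lesssim k\ell$. The event that $|\gamma|>2\ell b$ or $\max_t\tau_t>K$ contributes $O(kb^2)$ to the sum of the quadratic terms in (7). This follows from (5), (8), the bound $\tau_t\le d$ and the independence of $\gamma$ and $(\tau_t)$. With $\rho=16k\ell^2b(1+K/q)$, inequality (11) therefore gives
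$$\mathbb E\mathcal L(\tilde U(\gamma))\le\alpha\Gamma_1+b(1+\rho)\Gamma_2+T\,\mathbb E\varepsilon+O(k\ell). \tag{12}$$

**Step 5: interpolating between the two rates.** Apply Lemma 4 to $w\mapsto\wedge\tilde U(bw-\alpha)$ at $\theta=\alpha/b$, and take expectations. Use (9) at the interior point, (10) and (4) on the left boundary, and (12) on the right boundary. We obtain
$$a\mu_k\le\alpha\Gamma_1+\alpha(1+\rho)\Gamma_2+O\big(a^2T+k\sigma+kaR+\alpha bT+\alpha k\ell/b\big).$$

Divide by $\alpha\ge a$. By (1) and $R\le T$,
$$aT\le R,\qquad bT\le R,\qquad \sigma/a\le\sigma\max(h_0,T)\lesssim\ell^3R,\qquad k\ell/b=k^{3/2}\ell^3R.$$
Also $\mu_r\le\Sigma_k(S)\le22h+T_0$. For $k=1$ this uses the assumption on $\lambda_1(S)$, and for $k\ge2$ it uses $\operatorname{tr}S\le T_0$. Hence
$$(1-a/\alpha)\mu_r\le12\ell^2Da(22h+T_0)\lesssim\ell^3R .$$
It follows that, for some $\mathcal E=O(k^{3/2}\ell^3R)$,
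$$\Gamma_1+(1+\rho)\Gamma_2\ge\mu_k-\mathcal E. \tag{13}$$

Summing (6) for $F_t$ gives $\mathbb E\mathcal L(F_{n+1})\le k\sigma+\alpha\Gamma_1+T\,\mathbb E\varepsilon$. Combine this with (9) for $r=j$ and the same estimates. Since $\lambda_{j+1}(S+hP-hQ)\le23h$, we get
$$\Gamma_1\ge\mu_j-\mathcal E\ge\mu_k-23kh-\mathcal E. \tag{14}$$

Add $\rho$ times (14) to (13), and divide by $1+\rho$:
$$\Gamma_1+\Gamma_2\ge\mu_k-\mathcal E-23\rho kh .$$
By (8), $\rho kh\lesssim k^2\ell^5bR^2=k^{3/2}\ell^3R$. ∎

### 4.3 Proof of Theorem 1

Let $\hat C_t$ be the pilot estimate after round $t$, and let
$$C_t^\circ=\frac12\sum_{s\le t,\ s\text{ not pilot}}x_sx_s^\top .$$
Both are sums of independent matrices, and both have mean $C_t/3$.

**Accuracy of the pilot estimate.** By (3) and $(X+X^*)^2\preceq2(XX^*+X^*X)$, the $s$-th summand of $\hat C_t$ has second moment at most $6D(x_sx_s^\top+I/q)$.

Write $\hat x=q^{-1}(\Phi+i\Phi')\Phi^\top x$, and put $u=\sqrt{20\ell}$. Except with probability $3(dT)^{-10}$, Gaussian concentration gives
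$$\|\Phi\|,\|\Phi'\|\le2\sqrt d+u,\qquad \|\Phi^\top x\|\le\sqrt q+u.$$
We can therefore truncate the summands at norm $O(\ell^2D)$. By Cauchy–Schwarz, this changes the total mean by $O(1)$. The summands of $C_t^\circ$ have norm at most 1 and second moment at most $x_sx_s^\top$.

The matrix Bernstein inequality [14] states that independent centered Hermitian $d\times d$ matrices with norms at most $L$ and $\|\sum_s\mathbb EX_s^2\|\le v$ satisfy
$$\Pr\Big(\Big\|\sum_sX_s\Big\|\ge y\Big)\le2d\exp\Big(-\frac{y^2}{2v+2Ly/3}\Big).$$
Hence, with probability at least $1-1/T$, for all $t$,
$$\max\big\{\|\hat C_t-C_t/3\|,\ \|\hat C_t-C_t^\circ\|\big\}\le\delta_t:=c_1\Big(\sqrt{\ell D(\lambda_1(C_t)+T/q)}+\ell^3D\Big). \tag{15}$$
The constant $c_1$ does not depend on $c_0$.

Condition on the set of pilot rounds and on their probes, and assume (15). This fixes all phases and their parameters $h,P,Q$. The remaining rounds are slow or fast by independent fair coins.

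**Checking the hypotheses.** Consider a phase consisting of rounds $t'+1,\dots,t''$. For $t'\le t<t''$ we have $\lambda_k(\hat C_t)<16h$ and $\lambda_{j+1}(\hat C_t)<20h$.

If $k\ge2$, then (1) gives $\delta_t\le h_0$ when $c_0$ is large. If $k=1$, it gives $\delta_t\le(\lambda_1(C_t)+h_0)/100$, and (15) then implies $\lambda_1(C_t)\le50h$ for these $t$. Since $\delta_t$ is nondecreasing, in both cases every $t<t''$ satisfies
$$\delta_t\le h,\qquad \frac{\delta_t^2}h\lesssim\ell D+\frac{\ell DT_0+\ell^6D^2}{h_0}\lesssim\ell^3R .$$
Consequently $S=C_{t''}^\circ-C_{t'}^\circ$ satisfies $\lambda_{j+1}(S)\le21h+1\le22h$.

Suppose $h>h_0$. When this level was set, $\lambda_k(\hat C)\ge8h$. Since $C_t^\circ$ is nondecreasing, $\lambda_k(C_{t'}^\circ)\ge7h$, and in particular $h\le T$. Moreover, $\operatorname{rank}(I-Q)$ is at most the number of eigenvalues of $C_{t'}^\circ$ that are at least $h$, which is at most $T/h$. Thus Proposition 1 and Lemma 5 both apply.

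**Summing over phases.** Subadditivity of $\Sigma_k$ and Lemma 5 give
$$\begin{aligned}\Sigma_k(S+hP-hQ)-hj&\ge\Sigma_k(C_{t''}^\circ)-\Sigma_k(C_{t'}^\circ-hP+hQ)-hj\\&\ge\Sigma_k(C_{t''}^\circ)-\Sigma_k(C_{t'}^\circ)-O(k\ell^3R).\end{aligned}$$
Each new phase either raises $h$, or keeps $h$ and raises $j$. There are therefore at most $k(1+\log_2T)$ phases.

Sum Proposition 1 over the phases and remove the conditioning. The failure of (15) costs at most 1. By convexity of $\Sigma_k$,
$$\frac12\mathbb E\sum_{t\text{ not pilot}}\|P_{U_t}x_t\|^2\ge\mathbb E\Sigma_k(C_T^\circ)-O(k^{5/2}\ell^4R)\ge\frac13\Sigma_k(C_T)-O(k^{5/2}\ell^4R).$$
The type of round $t$ is independent of $U_t$. The left side thus equals $\frac13\mathbb E\sum_t\|P_{U_t}x_t\|^2$, which is at most one third of the learner's expected gain. ∎

## 5 Lower bounds

**Theorem 2.** *In each case below, every algorithm has the stated regret on some fixed sequence.*

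*(a) If $2k\le d$ and $T\ge k$, then $\operatorname{Reg}_T\gtrsim\sqrt{kT}$, even with full observations.*

*(b) If $k=1$, then $\operatorname{Reg}_T\gtrsim\min(T,d/m)$.*

*(c) If $k=1$, $d\ge\max(20,2m)$, $T\ge d^3/m^2$ and the measurements are non-adaptive, then $\operatorname{Reg}_T\gtrsim\sqrt{dT}/m$.*

*Proof.* It suffices to give a random sequence, drawn in advance, with large expected regret.

(a) This bound is known [2], and we include a short argument. Draw $x_t$ uniformly from $e_1,\dots,e_{2k}$, and let $n_i$ count the occurrences of $e_i$. The learner gains at most $T/2$ in expectation. The best subspace gains at least $T/2+\frac12\sum_{i\le k}|n_{2i-1}-n_{2i}|$. Each difference has second moment $T/k$ and fourth moment at most $4(T/k)^2$. Its expected absolute value is therefore at least $\frac12\sqrt{T/k}$.

(b) Let every $x_t$ equal the same uniformly random unit vector $v$. Before round $t$, we may assume that the learner has made $i=m(t-1)<d$ orthonormal measurements. By rotational invariance, the observed component has expected squared norm $i/d$, and the rest of $v$ is conditionally isotropic. The expected gain is at most $(i+1)/d$. This is at most $3/4$ in each of the first $\lceil d/(4m)\rceil$ rounds, while $v$ gains 1 in every round.

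(c) Draw a uniform unit vector $v$. Given $v$, draw the samples independently with density $1+\kappa(d\langle v,x\rangle^2-1)$ relative to the uniform law on the sphere, where $\kappa=d^{3/2}/(30m\sqrt T)\le1$. The fourth moments of the sphere show that a unit vector $w$ loses
$$\frac{2\kappa}{d+2}\big(1-\langle w,v\rangle^2\big)$$
per round in expectation relative to $v$.

Condition on the measurement matrices. We may assume that a round reveals $\Pi x$ for a projector $\Pi$ of rank $m$. Its likelihood ratio against the uniform law is $1+\kappa(Y-1)$, where
$$Y=d\langle\Pi v,x\rangle^2+\frac d{d-m}(1-\|\Pi v\|^2)(1-\|\Pi x\|^2).$$
Under the uniform law, $\operatorname{Var}\|\Pi x\|^2\le2m/d^2$, so $\operatorname{Var}Y\le6\|\Pi v\|^4+16m/d^2$. Also $\mathbb E_v\|\Pi v\|^4\le3m^2/d^2$.

Relative entropy is at most the $\chi^2$ divergence. Hence the mutual information between $v$ and all observations is at most $34T\kappa^2m^2/d^2\le0.04d$.

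For fixed $w$, we have $\Pr(\langle w,v\rangle^2\ge1/2)\le2e^{-d/4}$. By Fano's inequality, the direction predicted in any round has such an overlap with probability at most
$$\frac{0.04d+\log2}{d/4-\log2}\le\frac12 .$$
The expected regret is therefore at least $T\kappa/(2d+4)\gtrsim\sqrt{dT}/m$. ∎

Theorems 1 and 2 determine the minimax regret up to logarithmic factors in the following regimes.

| Rank | Regime | Minimax regret |
|---|---|---|
| fixed $k\le d/2$ | $T\ge(d/m)^4$ | $\tilde\Theta(\sqrt T)$ |
| $k=1$ | $T\le d$ or $T\ge d^4/m^6$ | $\tilde\Theta(\min\{T,\sqrt T+d/m\})$ |

When $m\ge\sqrt d$, the second row covers every horizon.

## 6 Conclusions

At any fixed rank and long horizons, two linear measurements per sample attain the full-information regret of online PCA up to logarithmic factors. This holds for every fixed data sequence. With two non-adaptive measurements, a factor of order $\sqrt d$ is unavoidable.

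Some questions remain. Our factor $k^{5/2}$ exceeds the lower bound $\sqrt k$, and we do not know whether the $T^{1/3}$ term is needed at intermediate horizons. Our guarantee is in expectation, for exact measurements of a sequence fixed in advance. It does not cover an adversary that reacts to the learner.
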